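# Online Reinforcement Learning in Stochastic Games without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays an unknown average-reward zero-sum stochastic game (SG) against an opponent who knows the game. There are no resets and no bound on the diameter or the bias span. We prove a *horizon extension theorem*: whatever average reward a learning algorithm guarantees over $T$ steps, another algorithm guarantees over any prescribed horizon $T'\ge T^N$, up to a loss of $T^{-1/N}$. This holds simultaneously in all games whose positive transition probabilities are at least $T^{-1/N}$, and $N$ depends only on the numbers of states and actions. It follows that the optimal Bayesian regret per step converges for every prior. The minimax regret per step converges for every class of games whose positive transition probabilities are bounded away from zero. A closed class of this kind admits sublinear regret if and only if each prior on it does. For a class with finitely many transition kernels, the minimax regret is $\kappa T+O(T^{1-1/N})$ for a constant $\kappa$.

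## 1 Introduction

Stochastic games [23] model two players who jointly control a Markov environment. Wei, Hong and Lu [27] studied a learner who does not know the transitions, faces an arbitrary opponent, and measures regret against the game value. They obtained sublinear regret when the learner can reach every state quickly, whatever the opponent does. They noted that regret can be linear otherwise, and asked what can be learned under weaker assumptions. The later regret bounds that we know of also let the learner recover from mistakes, through a bounded diameter or span [7, 9] or through episodic resets [10, 26, 28].

This paper removes that assumption. Mistakes may be permanent, exploration may be dangerous, and the opponent's moves may both leak and conceal information about the model. Even the first-order behavior of the optimal regret is then unclear. Does the regret per step have a limit? Could a class of games be learnable at some long horizons and not at others? With resets, a good $T$-step algorithm can simply be repeated. Without them, repetition accumulates the risk of an irreversible error.

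We show that a good algorithm can nevertheless be extended to every much longer horizon. The extension keeps the algorithm's guarantee in each model separately, over a continuum of models at once. This yields the limit of the regret per step and a characterization of learnability by priors. The results are information-theoretic: the algorithm is not efficient, and we do not compute $N$.

The closest earlier work is in game theory. With finitely many candidate models, our problem is an SG with incomplete information on one side, extending the repeated games of Aumann and Maschler [1]. Mertens [11] conjectured that the values of long finite games always converge, and Ziliotto [29] disproved this for games with hidden states. For observed states and a fixed hidden parameter, the published proofs that we know of need special transitions. They cover the Big Match [25], absorbing games [18, 30], recursive games [21], and games controlled by the informed player [17, 19]. Approachability has likewise been studied for special absorbing games [8].

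Our Theorem 3.3 gives a polynomial rate for arbitrary transitions, with an exponent independent of the number of models. However, a convergence theorem for finitely many models does not settle the learning problem. Transition probabilities range over a continuum, and the learner resolves them ever more finely as the horizon grows, so no fixed discretization is accurate. Indeed, convergence can then be as slow as $1/\log T$ (Appendix C). Our main theorem is a one-directional inequality that stays uniform despite this.

Several ingredients are borrowed. Vector-valued guarantees go back to Blackwell [3]. Comparing two value functions at an extreme maximizer of their difference comes from [13, 18, 20]. The use of semialgebraic geometry is due to Bewley and Kohlberg [2], and stability under relative perturbations of transitions to Solan [24]. We also use smoothing by a strongly concave term [15], a bonus for unresolved transitions in the spirit of R-max [5], and the standard devices of a randomly shifted grid and a randomized horizon. Fixed-horizon duality between minimax and Bayesian regret is well known; see [6].

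## 2 Preliminaries

**Game Models and Policies.** Fix a finite state space $\mathcal S$, an initial state $s_1$, and finite action sets $\mathcal A^1$ for the learner and $\mathcal A^2$ for the opponent. Put $S=|\mathcal S|$ and $A=|\mathcal A^1||\mathcal A^2|$. A *row* is a triple $e=(s,a,b)\in\mathcal S\times\mathcal A^1\times\mathcal A^2$. A model $M=(r,p)$ gives each row a reward $r(e)\in[0,1]$ and a next-state distribution $p(\cdot|e)$.

The players move simultaneously and observe all past states and actions. Policies are randomized and history-dependent. Rewards may depend on the model and are not observed separately. This includes a known reward function, and it includes observed rewards with finitely many values, which can be stored in the state.

**Guarantees and the Game Value.** The guarantee of a learner's policy $\pi$ in model $M$ is
$$G_T(M,\pi)=\min_{\pi^2}\frac1T\,\mathbb E^{M,\pi,\pi^2}\Big[\sum_{t=1}^T r(s_t,a_t,b_t)\Big].$$
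The minimum is taken for each $M$, so the opponent knows the model. The game value $\rho^*(M)=\lim_T\max_\pi G_T(M,\pi)$ exists [2, 12].

By Kuhn's theorem (see [14]), $T$-step policies may be identified with mixtures of the finitely many deterministic ones. Then $G_T$ is jointly continuous, and concave in $\pi$.

**Notations.** Let $K$ be a finite set indexing models. A *belief* is an element of the simplex $\Delta(K)$. Functions on $\Delta(K)$, including constants, are extended to $\mathbb R_+^K$ by positive homogeneity. Thus convex functions become subadditive. We identify $\xi\in\mathbb R^K$ with the function $L\mapsto\langle L,\xi\rangle$ and write $\circ$ for the coordinatewise product.

A function $\phi$ is *admissible* if $\phi(L)=\max_{\xi\in X}\langle L,\xi\rangle$ for a nonempty compact $X\subseteq[0,1]^K$. Admissible functions are convex, nondecreasing and $1$-Lipschitz in $\ell_1$. One may always take $X$ to be the convex set $X(\phi)=\{\xi\in[0,1]^K:\xi\le\phi\}$.

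## 3 Problem Settings and Results Overview

For a nonempty class $\mathcal M$ of models and a Borel prior $\mu$ on models, define
$$\mathrm{Reg}_T(\mathcal M)=T\inf_\pi\sup_{M\in\mathcal M}\big(\rho^*(M)-G_T(M,\pi)\big),$$
$$\mathrm{Reg}_T(\mu)=T\inf_\pi\int\big(\rho^*(M)-G_T(M,\pi)\big)\,d\mu(M).$$
These are the minimax and Bayesian versions of the expected online regret of [27].

A kernel, model or class is **$\beta$-regular** if each of its transition probabilities is either $0$ or at least $\beta$. Every model is $\beta$-regular for some $\beta>0$. Regularity allows traps, absorbing states, unknown supports, and games such as the Big Match.

A class is **$\beta$-separated** if, for each row $e$, any two distinct distributions $p(\cdot|e)$ occurring in the class are at $\ell_\infty$ distance at least $\beta$.

**Theorem 3.1 (Horizon extension).** *There is $N=N(S,A)$ such that the following holds for all $0<\varepsilon\le1/2$, all $T\ge\varepsilon^{-N}$ and every policy $\pi$.*

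*(a) For every $T'\ge T^N$ there is a policy $\pi'$ such that*
$$G_{T'}(M,\pi')\ge G_T(M,\pi)-\varepsilon\tag{1}$$
*for all $\varepsilon$-regular models $M$.*

*(b) If $\mathcal M$ is $\varepsilon$-regular and $\varepsilon$-separated, then for every $T'\ge\varepsilon^{-N}$ there is a policy $\pi'$ satisfying (1) for all $M\in\mathcal M$.*

**Theorem 3.2 (Asymptotic regret).**

*(a) For every Borel prior $\mu$, the limit $\kappa(\mu)=\lim_T\mathrm{Reg}_T(\mu)/T$ exists.*

*(b) For every $\beta$-regular class with $0<\beta\le1/2$, the limit $\kappa(\mathcal M)=\lim_T\mathrm{Reg}_T(\mathcal M)/T$ exists. Moreover, $\mathrm{Reg}_T(\mathcal M)\ge\kappa(\mathcal M)T-T^{1-1/N}$ for $T\ge\beta^{-N}$.*

*(c) If this class is also closed, then $\kappa(\mathcal M)=\max_\mu\kappa(\mu)$, over priors on $\mathcal M$. So either $\mathcal M$ admits sublinear regret, or one fixed prior forces linear regret at all large horizons.*

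**Theorem 3.3 (Polynomial rate).** *Suppose $\mathcal M$ contains finitely many transition kernels, with any set of reward functions. Then for all large $T$,*
$$|\mathrm{Reg}_T(\mathcal M)-\kappa(\mathcal M)T|\le T^{1-1/N}.$$
*The same bound holds for every prior on $\mathcal M$.*

Appendix C shows that Theorem 3.2(b) fails without regularity, and that Theorem 3.3 fails for general regular classes. Also, $\pi'$ must be allowed to depend on $T'$: in Sorin's example [25], no horizon-independent policy of the uninformed player comes close to the limit value.

## 4 The Horizon Extension Algorithm (HEX)

By compactness, it will suffice to treat finitely many $\varepsilon$-regular models $M^k=(r^k,p^k)$, $k\in K$, provided that no bound depends on $|K|$. Let $\sigma=T^{-2}$ in case (a) of Theorem 3.1, and $\sigma=\varepsilon$ in case (b). Set
$$m=\lceil 64/\varepsilon^2\rceil,\qquad n_0=\big\lceil(16S^2A/(\varepsilon\sigma))^2\big\rceil,\qquad \gamma=\varepsilon/(16SAn_0).$$

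**Rounding.** Given a shift $\omega\in[0,\sigma)$, the *cell* of $z\in\Delta(\mathcal S)$ is the vector $(\lfloor(z(s')+\omega)/\sigma\rfloor)_{s'}$. For each row $e$, let $\mathcal P_e$ partition $K$ according to the cell of $p^k(\cdot|e)$. Choose one member of each block, and let $\hat p^k(\cdot|e)$ be that member's distribution for all $k$ in the block.

The kernels $\hat p^k$ are $\varepsilon$-regular, and $\mathcal P_e$ is the partition by the value of $\hat p^k(\cdot|e)$. The error $\delta_0=\max_k\|p^k-\hat p^k\|_\infty$ is at most $T^{-2}$ in case (a) and is zero in case (b).

**Auxiliary games.** The game $\Gamma(p,\lambda,\gamma)$ has $m$ phases and uses the kernel $p^k$ of the true index $k$. After each step, the current phase ends with probability $\lambda$. If it does not end, then with probability $\gamma$ an oracle announces the block of $\mathcal P_e$ containing $k$, where $e$ is the row just played. These events are public. The payoff is $\lambda/m$ times the total reward.

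A policy *guarantees* $\xi\in\mathbb R^K$ if its expected payoff is at least $\xi(k)$ for every $k$ and every opponent. The *short game* is $\Gamma(\hat p,m/T,0)$ and the *long game* is $\Gamma(p,m/T',\gamma)$.

> **Algorithm 1: HEX**
>
> **Input:** $\pi,T,T',\varepsilon,(M^k)_{k\in K}$.
>
> 1. **Round.** Draw $\omega$ uniformly from $[0,\sigma)$ and form the partitions $\mathcal P_e$.
> 2. **Plan.** As a function of these partitions, choose a policy of the long game that guarantees $(G_T(M^k,\pi)-\varepsilon/2)_{k\in K}$.
> 3. **Execute.** Run it for $T'$ steps, tossing the phase and oracle coins privately. When the oracle is due to speak about row $e$, use the block given by the cell of the empirical distribution of the first $n_0$ transitions from $e$. Use any block if this is undefined. After the last phase, play a fixed action.

The main task is to show that the policy in Step 2 exists.

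## 5 Analysis of HEX

For a family $u=(u_s)_{s\in\mathcal S}$ of functions on $\mathbb R^K_+$, define
$$P_eu(L)=\sum_{s'}u_{s'}\big(L\circ p(s'|e)\big),\qquad R_e\phi(L)=\sum_{I\in\mathcal P_e}\phi(L\circ\mathbf 1_I),$$
where $p(s'|e)=(p^k(s'|e))_k$. These are expectations over the posterior after a transition and after an announcement. Define $\hat P_e$ in the same way from $\hat p$. For convex $\phi$ we have $R_e\phi\ge\phi$.

Given *exit payoffs* $h=(h_e)$, put
$$Q_e[u,h]=\lambda h_e+(1-\lambda)\big((1-\gamma)P_eu+\gamma R_eP_eu\big).$$
A vector $\xi\in\mathbb R^K$ is *enforceable at $s$* if some $x\in\Delta(\mathcal A^1)$ satisfies
$$\xi\le\sum_a x(a)\,Q_{(s,a,b)}[u,h]\qquad\text{for all }b\in\mathcal A^2.\tag{2}$$
We call $u$ a *supersolution* for $(p,\lambda,\gamma,h)$ if every $\xi$ enforceable at $s$ satisfies $\xi\le u_s$. It is a *solution* if the converse also holds.

**Lemma 5.1.** *In $\Gamma(p,\lambda,\gamma)$, the vectors that can be guaranteed from state $s$ with $j$ phases left are exactly those with $\xi\le u^j_s$, for an admissible function $u^j_s$. We have $u^0=0$. For $j\ge1$, $u^j$ is a solution with the admissible exit payoffs $h_e=r(e)/m+P_eu^{j-1}$.*

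The next lemma is the core of the paper. Its exponent does not depend on $K$ or on the exit payoffs.

**Lemma 5.2 (Comparison).** *There is $N_0=N_0(S,A)\ge1$ with the following property. Let $0<\varepsilon\le1/2$, $0<\gamma\le1$, $0<\lambda\le\varepsilon^{N_0}$ and $0<\lambda'\le(\varepsilon\gamma)^{N_0}$. Let $K$ be finite, and let $p^k,\hat p^k$ be $\varepsilon$-regular kernels with $\|p^k-\hat p^k\|_\infty\le\varepsilon^{N_0}$. Let $\mathcal P_e$ be the partition by the value of $\hat p^k(\cdot|e)$.*

*Suppose that $v$ is a solution for $(\hat p,\lambda,0,g)$, that $u$ is a solution for $(p,\lambda',\gamma,h)$, and that all $v_s,u_s,g_e,h_e$ are admissible. If $d\ge0$ and $g_e\le h_e+d$ for all $e$, then $v_s\le u_s+d+\varepsilon$ for all $s$.*

Two couplings connect the auxiliary games to the real one.

**Lemma 5.3.** *In the short game, $\pi$ guarantees $(G_T(M^k,\pi)-ST\delta_0-\varepsilon/8)_k$.*

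**Lemma 5.4.** *If Step 2 is feasible for every $\omega$, then HEX satisfies (1) for every $M^k$.*

Lemma 5.2 is proved in Section 6, and the other three lemmas in Appendix A.

**Proof of Theorem 3.1.** Put $\varepsilon_0=\varepsilon/(16m)$. Both $m$ and $1/\varepsilon_0$ are bounded by fixed powers of $1/\varepsilon$. Likewise $1/\gamma$ is bounded by a fixed power of $T$ in case (a), and of $1/\varepsilon$ in case (b). So for $N$ large in terms of $S$ and $A$,
$$m/T\le\varepsilon_0^{N_0},\qquad m/T'\le(\varepsilon_0\gamma)^{N_0},\qquad ST\delta_0\le\varepsilon_0^{N_0}.$$

Let $v^j$ and $u^j$ be the functions of Lemma 5.1 for the short and long games. If $v^{j-1}\le u^{j-1}+d$, the exit payoffs satisfy $g_e\le h_e+d+S\delta_0$. Lemma 5.2, applied with $\varepsilon_0$, gives $v^j\le u^j+d+2\varepsilon_0$. By induction, $v^m\le u^m+\varepsilon/8$.

By Lemma 5.3, the vector $(G_T(M^k,\pi)-\varepsilon/4)_k$ lies below $v^m_{s_1}$. Hence Step 2 is feasible, and Lemma 5.4 gives (1) for our finite set of models.

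For each model, the $T'$-step policies satisfying (1) form a closed subset of a compact simplex. Every finite collection of these sets has a common point, so all of them do. ∎

## 6 Proof of the Comparison Lemma

We look at a belief where $v$ exceeds $u$ the most. Freezing that belief turns the equation for $v$ into a system of inequalities whose size depends only on $S$ and $A$. Semialgebraic geometry moves this system from $\lambda$ to $\lambda'$. We then use it to guarantee strictly more than $u$, which is a contradiction.

There are two obstacles. First, two states may have the same value at the frozen belief but very different guarantee vectors. Smoothing $u$ will exclude this. Second, the short game may profit from very slow learning, which freezing the belief destroys. The oracle will replace that profit.

The following two tools are proved in Appendix B.

**Lemma 6.1 (Smoothing).** *Let $0<\eta\le1/2$. For admissible $\phi$, define the admissible function*
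$$\phi^\flat(L)=\max_{\xi\in X(\phi)}\langle L,\xi-\eta\,\xi\circ\xi\rangle.$$

*(i) $\phi-\eta\le\phi^\flat\le\phi$.*

*(ii) For a belief $\mu$ and $\|z\|_\infty\le t\le1$,*
$$\phi^\flat(\mu\circ(1+z))+\phi^\flat(\mu\circ(1-z))\le2\phi^\flat(\mu)+t^2/(2\eta).$$

*(iii) If $u,h$ are admissible and $u$ is a supersolution with exit payoffs $h$, then $u^\flat$ is a supersolution with exit payoffs $h^\flat$.*

**Lemma 6.2 (Change of scale).** *Let $\Sigma\subseteq(0,1]\times[0,1]\times\mathbb R^l$ be bounded and semialgebraic. There are $\alpha,t_0>0$ with the following property. If $(\lambda,\delta,y)\in\Sigma$, $\lambda+\delta\le t_0$ and $0<\lambda'\le t_0$, then some $(\lambda',\tilde\delta,\tilde y)\in\Sigma$ satisfies*
$$\tilde\delta\le(\lambda')^\alpha,\qquad\|\tilde y-y\|\le(\lambda+\delta)^\alpha+(\lambda')^\alpha.$$

Suppose Lemma 5.2 is false. For each $n$, take a counterexample to the choice $N_0=n$. All its data depend on $n$, which we suppress, and assertions below are for large $n$.

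Call a quantity *negligible* if, for every fixed $j$, its absolute value is eventually at most $\varepsilon^j$. Call it *noticeable* if it is eventually at least $\varepsilon^j$ for some fixed $j$. Write $y\approx y'$ if $y-y'$ is negligible, uniformly over any beliefs and indices $k$ involved.

Positive constants are noticeable because $\varepsilon\le1/2$. Negligibility is preserved by bounded sums, fixed positive powers, and division by noticeable quantities. Along a subsequence, any nonnegative quantity is either negligible or noticeable. We pass to subsequences finitely many times, also to fix choices from sets of bounded size. By hypothesis, $\lambda$, $\lambda'$ and $p-\hat p$ are negligible.

### 6.1 Choosing the belief

Let $\mathcal F$ be the following list of admissible functions, over all states $s,s'$ and rows $e$:
$$\max(v_s,v_{s'}),\qquad g_e,\qquad\hat P_ev,\qquad\nu\mapsto\sum_k\nu(k)\,\hat p^k(s'|e)^i\quad(i=1,2).$$
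Its length depends only on $S$ and $A$, and it contains each $v_s$. Put
$$\eta=\frac{\varepsilon}{4|\mathcal F|+SA+5},\qquad\Phi(\nu)=\sum_{\phi\in\mathcal F}(1+\phi(\nu))^2.$$
Then $\eta$ is noticeable, and $\Phi$ is convex and at most $4|\mathcal F|$ on beliefs.

Let $J(\nu)$ count the rows $e$ for which $\hat p^k(\cdot|e)$ is constant on the support of $\nu$. This function is upper semicontinuous. Hence
$$\Theta(\nu,s)=v_s(\nu)-u_s^\flat(\nu)+\eta\big[v_s(\nu)^2+\Phi(\nu)+J(\nu)\big]$$
attains its maximum $\Theta^*$ at some belief and state $(\mu_0,s^*)$. Since we have a counterexample, $\Theta^*>d+\varepsilon$.

Call a row $e$ *loud* if $\max_{s'}\operatorname{Var}_{k\sim\mu_0}\hat p^k(s'|e)$ is noticeable, and *quiet* if it is negligible. By Chebyshev's inequality, we can delete a set of indices of negligible $\mu_0$-mass so that, on each quiet row, all remaining $\hat p^k(\cdot|e)$ are negligibly close. Let $\mu$ be $\mu_0$ conditioned on the remaining indices.

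Deletion cannot decrease $J$, and the other terms of $\Theta$ are Lipschitz. So $\Theta(\mu,s^*)\approx\Theta^*$. Loud rows keep a noticeable variance under $\mu$.

From now on, replace $K$ by the support of $\mu$. The solution property of $v$ and the supersolution property of $u^\flat$ survive this restriction: extend vectors by zero and use monotonicity of admissible functions. We now have $J\ge J(\mu)$ at every belief.

For each $\phi\in\mathcal F$, choose $\xi_\phi\in X(\phi)$ with $\langle\mu,\xi_\phi\rangle=\phi(\mu)$. Write $\xi_s$ for the vector belonging to $v_s$. The function
$$\Lambda(\nu)=\Phi(\mu)+\sum_\phi2(1+\phi(\mu))\langle\nu-\mu,\xi_\phi\rangle$$
is a tangent to $\Phi$ at $\mu$. The gap $B=\Phi-\Lambda$ is convex and equals
$$B(\nu)=\sum_{\phi\in\mathcal F}\Big[2(1+\phi(\mu))\big(\phi(\nu)-\langle\nu,\xi_\phi\rangle\big)+\big(\phi(\nu)-\phi(\mu)\big)^2\Big].\tag{3}$$
Every term here is nonnegative. The homogeneous extension of $B$ is Lipschitz with a constant depending only on $S$ and $A$.

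Put $v^*=v_{s^*}(\mu)$ and $\ell=\Theta^*-\eta[\Lambda+J(\mu)-(v^*)^2]$. Since $\ell$ is affine on beliefs, its extension is linear. Define
$$U_s=\frac{u_s^\flat+\ell}{1+2\eta v^*},\qquad H_e=\frac{h_e^\flat+\ell}{1+2\eta v^*}.$$
The operator $Q_e$ commutes with positive scaling and with adding one linear function to all its arguments. So $U$ is a supersolution for $(p,\lambda',\gamma,H)$.

Rearranging $\Theta\le\Theta^*$ and using $1+2\eta v^*\le2$ gives, for all beliefs $\nu$ and states $s$,
$$U_s(\nu)\ge v_s(\nu)+\frac\eta2\Big[(v_s(\nu)-v^*)^2+B(\nu)+J(\nu)-J(\mu)\Big].\tag{4}$$
Moreover,
$$U_{s^*}(\mu)\approx v^*,\qquad H_e\ge g_e+\eta.\tag{5}$$
The first claim restates $\Theta(\mu,s^*)\approx\Theta^*$. For the second, $\ell\ge d+\varepsilon-\eta(4|\mathcal F|+SA)=d+5\eta$, so $h_e^\flat+\ell\ge g_e+4\eta$.

### 6.2 States with equal values have equal guarantee vectors

Let $C$ be the set of states with $v_s(\mu)\approx v^*$. Along a subsequence, $|v_s(\mu)-v^*|$ is noticeable for all $s\notin C$.

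Fix $s\in C$ and $t\in(0,1]$. Let $\phi=\max(v_s,v_{s^*})$ and $\mu_\pm=\mu\circ(1\pm t\operatorname{sign}(\xi_s-\xi_{s^*}))$. By (3) and (4), $U_{s^*}\ge v_{s^*}+\eta(\phi-\xi_\phi)$. Add this inequality at $\mu_+$ and $\mu_-$. Convexity of $v_{s^*}$ and Lemma 6.1(ii) give
$$\eta\big[\phi(\mu_+)+\phi(\mu_-)-2\phi(\mu)\big]\le2\big(U_{s^*}(\mu)-v^*\big)+\frac{t^2}{2\eta}.$$
Since $\phi\ge\xi_s$ and $\phi\ge\xi_{s^*}$, the bracket is at least $t\langle\mu,|\xi_s-\xi_{s^*}|\rangle-|v_s(\mu)-v^*|$. Thus
$$\langle\mu,|\xi_s-\xi_{s^*}|\rangle\le\frac{\iota_0}{t}+\frac{t}{2\eta^2}$$
for a negligible $\iota_0>0$ independent of $t$. Taking $t=\sqrt{\iota_0}$ shows that the left side is negligible. So the coordinatewise minimum $\xi^*=\min_{s\in C}\xi_s$ satisfies
$$\langle\mu,\xi^*\rangle\approx v^*.\tag{6}$$

### 6.3 Changing the time scale

Call a quiet row *settled* if $\hat p^k(\cdot|e)$ is constant on $K$, and *open* otherwise. For a quiet row, let $q_e=\hat p^{k_0}(\cdot|e)$ for one $k_0\in K$. All $p^k(\cdot|e)$ and $\hat p^k(\cdot|e)$ are negligibly close to $q_e$. By $\varepsilon$-regularity they share its support $Z_e$, and their ratios to $q_e$ on $Z_e$ are $\approx1$. Fix the kinds of the rows and the sets $Z_e$ along a subsequence.

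Since $v$ is a solution, there are mixed actions $x_s$ such that
$$\xi_s\le\sum_ax_s(a)\big[\lambda g_e+(1-\lambda)\hat P_ev\big]\qquad\text{for all }s,b,\tag{7}$$
where $e=(s,a,b)$ here and below. Put $c_s=v_s(\mu)$, $\bar g_e=g_e(\mu)$ and $f_e=\hat P_ev(\mu)$. On settled rows, $f_e=\langle q_e,c\rangle$. On open rows, Lipschitz continuity gives $f_e\le\langle q_e,c\rangle+\delta$ for a negligible $\delta\ge0$. Evaluating (7) at $\mu$ yields
$$\sum_ax_s(a)\big[\lambda(\bar g_e-c_s)+(1-\lambda)(z_e-c_s)\big]\ge0\qquad\text{for all }s,b,\tag{8}$$
where
$$z_e=\begin{cases}f_e&e\text{ loud},\\ \langle q_e,c\rangle&e\text{ settled},\\ \langle q_e,c\rangle+\delta&e\text{ open}.\end{cases}$$

Regard $\lambda\in(0,1]$, $\delta\in[0,1]$ and $y=(x,c,\bar g,f,q)$ as variables, with $x_s\in\Delta(\mathcal A^1)$, $q_e\in\Delta(Z_e)$, and the other entries in $[0,1]$. Then (8) defines a bounded semialgebraic set that does not depend on $n$. Lemma 6.2 provides a solution with parameters $\lambda',\tilde\delta$ and entries $(x',\tilde c,\tilde g,\tilde f,\tilde q)\approx y$. Since $\tilde\delta\le(\varepsilon\gamma)^{\alpha n}$, the ratio $\tilde\delta/\gamma$ is negligible.

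We next make this solution insensitive to the belief. Write $p_\nu(\cdot|e)=\sum_k\nu(k)p^k(\cdot|e)$. There is a negligible $\iota>0$ such that $|p_\nu(s'|e)-\tilde q_e(s')|\le\iota\tilde q_e(s')$ for all quiet rows, all $s'$ and all $\nu$. Define
$$\Psi(t)=t+8\iota\sum_s(t-\tilde c_s)_+.$$
Let $\psi_s\in[1,2]$ be the average of the one-sided slopes of $\Psi$ at $\tilde c_s$. Then
$$\Psi(t)-\Psi(\tilde c_s)\ge\psi_s(t-\tilde c_s)+4\iota|t-\tilde c_s|.$$
Because $4\iota(1-\iota)\ge\psi_s\iota$, every quiet row satisfies
$$\sum_{s'}p_\nu(s'|e)\big[\Psi(\tilde c_{s'})-\Psi(\tilde c_s)\big]\ge\psi_s\sum_{s'}\tilde q_e(s')(\tilde c_{s'}-\tilde c_s).$$

Set $c'=\Psi(\tilde c)$, $g'=\Psi(\tilde g)$, $f'=\Psi(\tilde f)$ and $\delta'=2\tilde\delta$. Then $(c',g',f')\approx(c,\bar g,f)$, and $\delta'/\gamma$ is negligible. Multiply the new instance of (8) by $\psi_s$ and apply the last two displays. For **every** belief $\nu$ and all $s,b$ we get
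$$\sum_ax'_s(a)\big[\lambda'(g'_e-c'_s)+(1-\lambda')(z'_e(\nu)-c'_s)\big]\ge0.\tag{9}$$
Here $z'_e(\nu)$ is defined like $z_e$, from $f'_e$, $c'$, $\delta'$ and $p_\nu(\cdot|e)$.

### 6.4 Improving on the supersolution

Choose a noticeable $w\le1$ that bounds from below $|c_s-v^*|$ for all $s\notin C$, and $\max_{s'}\operatorname{Var}_\mu\hat p^k(s'|e)$ for all loud rows. Put
$$\theta=\eta w^3/640,\qquad\tau=\eta\theta^2/4,\qquad\zeta_s=\xi^*+(c'_s-v^*+\tau)\mathbf 1\quad(s\in C).$$
Both $\theta$ and $\tau$ are noticeable. Let $W_s=\max(U_s,\zeta_s)$ for $s\in C$, and $W_s=U_s$ otherwise. These functions are convex. With $Q$ formed from $(p,\lambda',\gamma)$, we claim that
$$\langle\nu,\zeta_s\rangle\le\sum_ax'_s(a)\,Q_e[W,H](\nu)\qquad\text{for all }s\in C,\ b,\ \nu.\tag{10}$$

**Case 1: $B(\nu)\ge\theta^2$.** By (4) and convexity of $B$, we have $P_eW(\nu)\ge P_ev(\nu)+2\tau$. Since $H\ge0$ and $R_eP_eW\ge P_eW$,
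$$Q_e[W,H](\nu)\ge(1-\lambda')\big(P_ev(\nu)+2\tau\big).$$
Now use (7), together with $x'\approx x$, $p\approx\hat p$ and $\lambda,\lambda'\approx0$. Up to a negligible error, the right side of (10) is at least $\langle\nu,\xi_s\rangle+2\tau$. Up to a negligible error, the left side is at most $\langle\nu,\xi_s\rangle+\tau$. So (10) holds.

**Case 2: $B(\nu)<\theta^2$.** By (3), $|\phi(\nu)-\phi(\mu)|\le\theta$ for all $\phi\in\mathcal F$. Since $\xi^*\le v_s$, this gives $\langle\nu,\zeta_s\rangle\le c'_s+2\theta$. By (9), it suffices to prove
$$H_e(\nu)-\langle\nu,\zeta_s\rangle\ge g'_e-c'_s,\tag{11}$$
$$(1-\gamma)P_eW(\nu)+\gamma R_eP_eW(\nu)-\langle\nu,\zeta_s\rangle\ge z'_e(\nu)-c'_s.\tag{12}$$
Inequality (11) follows from (5), because $H_e(\nu)\ge\bar g_e-\theta+\eta\ge g'_e+2\theta$. We check (12) for each kind of row.

*Loud rows.* Choose $s'$ such that $Y(k)=\hat p^k(s'|e)$ has $\operatorname{Var}_\mu Y\ge w$. Then $\operatorname{Var}_\nu Y\ge w-3\theta\ge w/2$. Under $\nu$ and $\hat p$, the next state is $s'$ with probability $\mathbb E_\nu Y\ge w/2$. In that event the posterior mean of $Y$ is
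$$\mathbb E_\nu Y+\frac{\operatorname{Var}_\nu Y}{\mathbb E_\nu Y}\ge\mathbb E_\mu Y+\frac w4.$$
By (3), the expectation of $B$ at the posterior is at least $w^3/32$. Replacing $\hat p$ by $p$ has a negligible effect. So, up to a negligible error, (4) gives $P_eW(\nu)\ge f_e-\theta+10\theta$. Hence $R_eP_eW(\nu)\ge P_eW(\nu)\ge f'_e+2\theta$, which proves (12).

*Quiet rows.* For $s'\in Z_e$, let $\nu_{s'}$ be the posterior under $p$ after the transition to $s'$. Then $\|\nu_{s'}-\nu\|_1\approx0$, and so $|v_{s'}(\nu_{s'})-c_{s'}|\le2\theta$. We have
$$P_eW(\nu)-\langle\nu,\zeta_s\rangle=\sum_{s'\in Z_e}p_\nu(s'|e)\big[W_{s'}(\nu_{s'})-\langle\nu_{s'},\zeta_s\rangle\big].$$
If $s'\in C$, the bracket is at least $c'_{s'}-c'_s$, with no error term, because $\zeta_{s'}-\zeta_s$ is exactly this constant. If $s'\notin C$, then (4) gives
$$W_{s'}(\nu_{s'})\ge c_{s'}-2\theta+\eta w^2/8\ge c'_{s'}+3\theta,$$
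while $\langle\nu_{s'},\zeta_s\rangle\le c'_s+3\theta$. The same bound on the bracket follows. Thus
$$P_eW(\nu)-\langle\nu,\zeta_s\rangle\ge\langle p_\nu(\cdot|e),c'\rangle-c'_s.\tag{13}$$
On a settled row, $R_e$ is the identity, and (13) is (12).

On an open row, every posterior that follows an announcement has $J\ge J(\mu)+1$. By (4) and convexity of $v$, $R_eP_eW(\nu)\ge P_ev(\nu)+\eta/2$. Therefore
$$R_eP_eW(\nu)-\langle\nu,\zeta_s\rangle\ge\langle p_\nu(\cdot|e),c'\rangle-c'_s+\eta/2-5\theta.$$
Average this with (13), using weights $\gamma$ and $1-\gamma$. Since $\gamma(\eta/2-5\theta)\ge\gamma\eta/4\ge\delta'$, we obtain (12). This proves (10).

**The contradiction.** Let $d_0=\max_{s\in C,\,\nu}\big(\langle\nu,\zeta_s\rangle-U_s(\nu)\big)$. By (5) and (6), $\langle\mu,\zeta_{s^*}\rangle-U_{s^*}(\mu)\approx\tau$, so $d_0>0$.

Since $W\le U+d_0$, (10) shows that $\zeta_s-(1-\lambda')d_0$ is enforceable at $s$ with respect to $(U,H)$. As $U$ is a supersolution, $\zeta_s-(1-\lambda')d_0\le U_s$ for every $s\in C$. Hence $d_0\le(1-\lambda')d_0$, which is impossible. This proves Lemma 5.2. ∎

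## 7 Asymptotic Regret

Throughout this section, $\varepsilon=T^{-1/N}$.

**Proof of Theorem 3.2(a) and (b).** For large $T$ and all $T'\ge T^N$, Theorem 3.1(a) gives
$$\frac{\mathrm{Reg}_{T'}(\mu)}{T'}\le\frac{\mathrm{Reg}_T(\mu)}T+\varepsilon+\mu\{M:M\text{ is not }\varepsilon\text{-regular}\}.\tag{14}$$
The last term tends to zero with $\varepsilon$. Take the upper limit in $T'$ and then the lower limit in $T$. This proves (a).

For a $\beta$-regular class and $T\ge\beta^{-N}$, the same theorem gives $\mathrm{Reg}_{T'}(\mathcal M)/T'\le\mathrm{Reg}_T(\mathcal M)/T+\varepsilon$. Both claims of (b) follow. ∎

**Proof of Theorem 3.3.** For large $T$, the class is $\varepsilon$-regular and $\varepsilon$-separated. For $T'\ge T$, apply Theorem 3.1(b) from $T$ to $T'$ and from $T'$ to $T$. The regrets per step at these horizons differ by at most $\varepsilon$, both for the class and for each prior on it. Let $T'\to\infty$. ∎

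**Proof of Theorem 3.2(c).** A single model forms a separated class. So the preceding argument gives $|\max_\pi G_T(M,\pi)-\rho^*(M)|\le\varepsilon$ for every $\beta$-regular $M$ and all $T\ge\beta^{-N}$. Hence $\rho^*$ is continuous on the compact set $\mathcal M$. It follows that $\mathrm{Reg}_T(\mu)$ is weakly upper semicontinuous in $\mu$.

By the minimax theorem [22], for each $T'$ there is a prior $\mu_{T'}$ on $\mathcal M$ with $\mathrm{Reg}_{T'}(\mu_{T'})=\mathrm{Reg}_{T'}(\mathcal M)$. Let $\mu$ be a weak limit point of these priors. Apply (14) to $\mu_{T'}$, for which the last term vanishes, and let $T'\to\infty$ along the convergent subsequence. This gives $\kappa(\mathcal M)\le\mathrm{Reg}_T(\mu)/T+\varepsilon$. Letting $T\to\infty$ gives $\kappa(\mathcal M)\le\kappa(\mu)$. The reverse inequality holds for every prior on $\mathcal M$. ∎

## 8 Open Problems

We do not know whether Theorem 3.1(a) holds for all $T'\ge T$, or how the best $N$ grows with $S$ and $A$. It is also natural to ask whether the polynomial rate extends to regular classes defined by polynomial inequalities. Finally, the proof uses the opponent's observed actions both in (2) and to simulate the oracle. Hidden actions, as in [10, 26], would need a different argument.

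## Appendix A. Proofs of Lemmas 5.1, 5.3 and 5.4

**Proof of Lemma 5.1.** With $j$ phases left, the worst-case expected payoffs of a policy form a vector in $[0,j/m]^K$. This vector is continuous on the compact product space of policies, because the duration has an exponential tail that does not depend on the policies. A private mixture of two policies guarantees the corresponding mixture of their vectors.

The set of guaranteed vectors is therefore closed, convex and closed under decreasing coordinates. By separation, it equals $\{\xi:\xi\le u_s^j\}$, where $u_s^j$ is its support function on $\mathbb R_+^K$. This function is admissible. So is $h_e$, whose generating vectors lie in $[0,j/m]^K$.

A policy consists of a first mixed action $x$ and a continuation policy for each public outcome $o$ of the first step. Fix the opponent's first action $b$, and let $w_o(k)$ be the probability of $o$ under index $k$. The worst-case payoff vector given $b$ is
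$$\frac\lambda m\sum_ax(a)\,r(s,a,b)+\sum_ow_o\circ\xi_o,$$
where $\xi_o$ is the worst-case payoff vector of the continuation. As the continuations vary, the vectors dominated by this expression form a closed convex set with support function $\sum_ax(a)Q_{(s,a,b)}[u^j,h]$.

Since $b$ is observed, continuations for different $b$ can be chosen independently. So $\xi$ can be guaranteed exactly when (2) holds for some $x$. ∎

**The random horizon.** When $\lambda=m/T$, the duration $\mathcal T$ is a sum of $m$ independent geometric variables. It has mean $T$ and variance at most $T^2/m$. Continue play after the game ends if necessary. The auxiliary payoff then differs from the average of the first $T$ rewards by at most $|\mathcal T-T|/T$, and
$$\mathbb E|\mathcal T-T|/T\le m^{-1/2}\le\varepsilon/8.\tag{15}$$
The same holds with $T'$ in place of $T$.

**Proof of Lemma 5.3.** The policy $\pi$ ignores the phase coins, so they only serve as extra randomization for the opponent. Under $p^k$, the expected average of the first $T$ rewards is thus at least $G_T(M^k,\pi)$. The first $T$ steps under $p^k$ and $\hat p^k$ can be coupled to agree except with probability $ST\delta_0$. Now apply (15). ∎

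**Proof of Lemma 5.4.** Fix $k$ and the opponent. Consider the ideal run of HEX, in which every announcement is correct. For each $\omega$, Step 2 and (15) show that its expected average reward over $T'$ steps is at least $G_T(M^k,\pi)-5\varepsilon/8$.

Couple the ideal and real runs by drawing in advance, for each row, a sequence of next states and a sequence of oracle coins. Let them share all other randomness too. The runs agree unless one of the following events occurs.

- One of the first $n_0$ oracle coins of some row succeeds. This has probability at most $SAn_0\gamma=\varepsilon/16$.
- For some row $e$, the empirical distribution of its first $n_0$ next states is in a different cell from $p^k(\cdot|e)$. The random shift separates two numbers $y,y'$ with probability at most $|y-y'|/\sigma$. Each empirical frequency has expected error at most $n_0^{-1/2}$. So this event has probability at most $S^2A/(\sigma\sqrt{n_0})\le\varepsilon/16$.

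Average rewards lie in $[0,1]$, so the total loss is at most $3\varepsilon/4$. ∎

## Appendix B. Proofs of Lemmas 6.1 and 6.2

**Proof of Lemma 6.1.** The function $F(t)=t-\eta t^2$ is concave, nondecreasing and $1$-Lipschitz on $[0,1]$. It maps this interval into itself and satisfies $t-\eta\le F(t)\le t$. This gives admissibility and (i).

For (ii), let $\xi_0$ attain $\phi^\flat(\mu)$. First-order optimality on the convex set $X(\phi)$ gives
$$\langle\mu,F(\xi)\rangle\le\phi^\flat(\mu)-\eta\langle\mu,(\xi-\xi_0)^2\rangle\qquad\text{for all }\xi\in X(\phi).$$
Since $t|y|-\eta y^2\le t^2/(4\eta)$ for all real $y$,
$$\phi^\flat(\mu\circ(1\pm z))\le\phi^\flat(\mu)\pm\langle\mu\circ z,F(\xi_0)\rangle+t^2/(4\eta).$$
Add the two inequalities.

For (iii), suppose $\zeta$ is enforceable at $s$ with respect to $(u^\flat,h^\flat)$, using $x$. Fix $b$. We can write
$$\sum_ax(a)Q_{(s,a,b)}[u,h](L)=\sum_o\phi_o(L\circ w_o),$$
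where each $\phi_o$ is some $u_{s'}$ or $h_e$, the vectors $w_o$ are nonnegative, and $\sum_ow_o=\mathbf 1$. The same formula holds for $(u^\flat,h^\flat)$ with $\phi_o^\flat$ in place of $\phi_o$.

By the minimax theorem, there are $\xi_o\in X(\phi_o)$ with $\zeta\le\sum_ow_o\circ F(\xi_o)$. Put $\xi^b=\sum_ow_o\circ\xi_o$. Jensen's inequality gives $\zeta\le F(\xi^b)$.

The vector $\xi=\min_b\xi^b$ is enforceable with respect to $(u,h)$, so $\xi\in X(u_s)$. Since $F$ is nondecreasing, $\zeta\le F(\xi)\le u_s^\flat$. ∎

**Proof of Lemma 6.2.** We use three standard facts ([4, Chapter 2]; see also [16]).

- Sets and functions defined by first-order formulas over semialgebraic data are semialgebraic.
- Every point in the closure of a semialgebraic set is the limit of a continuous path in that set.
- A nonnegative semialgebraic function of $t$ that tends to $0$ as $t\downarrow0$ is smaller than $t^\alpha$ for some $\alpha>0$ and all small $t$.

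Let $Y_0=\{y:(0,0,y)\in\overline\Sigma\}$, a compact set. If it is empty, then $\lambda+\delta$ is bounded away from zero on $\Sigma$, and the claim is vacuous for small $t_0$. Otherwise, define
$$\chi_1(t)=\sup\{\operatorname{dist}(y,Y_0):(\lambda,\delta,y)\in\Sigma,\ \lambda+\delta\le t\},$$
$$\chi_2(t)=\sup_{y_0\in Y_0}\ \inf\{\tilde\delta+\|\tilde y-y_0\|:(t,\tilde\delta,\tilde y)\in\Sigma\}.$$
Compactness gives $\chi_1(t)\to0$.

For each $y_0\in Y_0$, take a path in $\Sigma$ tending to $(0,0,y_0)$. Its first coordinate is positive and continuous, so every terminal segment of the path attains all sufficiently small positive values of that coordinate. The infimum in $\chi_2$ therefore tends to zero for each $y_0$. It is $1$-Lipschitz in $y_0$, and $Y_0$ is compact, so $\chi_2(t)\to0$.

Both functions are semialgebraic, so both are below $t^\alpha$ for some $\alpha>0$ and all small $t$. Use $\chi_1$ to move from $y$ to a point of $Y_0$, and $\chi_2$ to move from that point to $(\lambda',\tilde\delta,\tilde y)$. ∎

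## Appendix C. Two Examples

**Without regularity, the minimax regret per step can oscillate.** Take three states with rewards $1,0,1$, start in the first, and give the players no choices. From each of the first two states, the chain advances with probability $q$ and otherwise stays. The third state is absorbing. Then $\rho^*=1$, and the regret is the expected time spent in the second state.

The regret per step is at most $\min(qT,1/(qT))$. For $T=1/q\to\infty$, it tends to $\int_0^1te^{-t}dt=1-2/e$. Consider the closed class $q\in\{0\}\cup\{q_j:j\ge1\}$, where $q_j=2^{-2^j}$. Its regret per step stays bounded away from zero along $T=1/q_j$. Along $T=q_j^{-3/2}$, it is at most $\sqrt{q_j}\to0$.

**A regular class with regret $\Theta(T/\log T)$.** Models are indexed by $i\in\{-1,1\}$ and $\theta\in(0,1/4]$, and the opponent has one action. In the initial state, the learner may *probe* or *commit* to a sign $j\in\{-1,1\}$.

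A probe leads to one of two states, with probabilities $\frac12\pm ie^{-1/\theta}$, and then back to the initial state. Committing leads to an absorbing state of reward $1$ with probability $\frac12+ij\theta$, and otherwise to an absorbing state of reward $0$. All other rewards are $0$. The class is $\frac14$-regular, and $\rho^*=\frac12+\theta$.

For $\theta=1/(2\ln T)$, the laws of $T$ probe outcomes under the two signs are within $2/T$ in total variation. So every policy has regret at least $\theta T(1-2/T)$ under one of the signs.

Conversely, probe $\lceil\sqrt T\rceil$ times and commit to the sign suggested by the majority. If $\theta\ge8/\ln T$, Hoeffding's inequality bounds the error probability by $\exp(-2T^{1/4})$. Otherwise a wrong commitment costs at most $16T/\ln T$. The minimax regret is therefore $\Theta(T/\log T)$.
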